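# A Sharp Design Condition for Variable-wise Consistent Selection in High-Dimensional Multivariate Linear Regression Models under Nonnormality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study variable selection in a multivariate linear regression model with $n$ observations, $p$ responses and $k<n-p$ explanatory variables, where $p/n\to c\in(0,1)$ and $k$ may be proportional to $n$. The error vectors are i.i.d., have a density and an unknown finite covariance matrix, and are otherwise arbitrary. Let $c_\infty$ be the supremum of the fractions of observations that can be deleted at random while each regression coefficient remains estimable with probability tending to one. If $c<c_\infty$, the kick-one-out rule based on the normal log-likelihood, with a suitable penalty and sufficiently strong signals, classifies each variable correctly with probability tending to one, uniformly over the error distributions. If $c>c_\infty$, no rule does so, however strong the signals are, even over two-component normal mixtures of bounded kurtosis. For recovery of the whole true model, we obtain corresponding bounds on the error probability, with a logarithmic gap. The main tool is a comparison, in the Loewner order, between projecting out an error matrix with exchangeable rows and deleting observations at random.

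**Key words:** Exchangeability, High-dimensional asymptotic framework, Information criterion, Kick-one-out method, Minimax lower bound, Nonnormality, Variable selection, Variance inflation factor.

## 1. Introduction

The multivariate linear regression model relates several responses to a common set of explanatory variables. Let $Y$ be an $n\times p$ matrix of responses. Let $X$ be a nonstochastic $n\times k$ matrix of rank $k$ with $X'1_n=0$, and suppose that $k<n-p$. The data are generated by
$$Y=1_n\mu'+X\Theta+\mathcal E,\qquad \Theta=(\theta_1,\dots,\theta_k)', \tag{1}$$
where the rows of $\mathcal E$ are i.i.d. with unknown covariance matrix $\Sigma$. The true model is the subset $j_*=\{i:\theta_i\ne0\}$ of $\omega=\{1,\dots,k\}$.

A standard way to estimate $j_*$ is to minimize a penalized normal log-likelihood. When $k$ is large, one often uses instead the kick-one-out (KOO) rule, which goes back to Nishii *et al.* (1988). This rule keeps a variable if removing it from the full model increases the criterion. Both rules are derived under normality, so it matters whether their consistency depends on it. The question has been studied in two high-dimensional frameworks.

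- **Fixed $k$, with $p/n\to c$.** Yanagihara *et al.* (2015) treated normal errors. Yanagihara (2013) allowed dependent error components under a fourth-moment condition, and obtained almost the same sufficient conditions.
- **Both $k$ and $p$ proportional to $n$.** Oda and Yanagihara (2020) treated normal errors. Bai *et al.* (2018, 2023) allowed standardized errors with i.i.d. *components* having a finite fourth moment. For such errors, Bai *et al.* (2023) showed that the KOO statistics have their normal-theory limits for every design.

These results suggest that nonnormality has no influence on consistency. However, the first framework excludes large designs. The second excludes even scale mixtures of normal distributions, because their components are dependent.

The purpose of this paper is to find out when selection is possible with neither restriction. Under normality, $p$ responses cost $p$ degrees of freedom. We show that under the least favorable distribution they cost $p$ randomly chosen *observations*. For errors with a density and a finite covariance matrix, the results are as follows.

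1. Suppose that each coefficient remains estimable, with probability tending to one, after $p+\varepsilon n$ observations are deleted at random. Then the KOO rule, with a suitable penalty and sufficiently strong signals, classifies each variable consistently, uniformly over the error distributions (Theorem 2).
2. Suppose that some coefficient is lost, with nonvanishing probability, after $p-\varepsilon n$ observations are deleted. Then no rule has this property at any signal strength (Theorem 3).
3. Suppose that the largest variance inflation factor after deleting $p+\varepsilon n$ observations is $O_p(1)$, and that the kurtosis is bounded. Then the KOO versions of the HQC, BIC and CAIC recover $j_*$ under an explicit signal condition (Corollary 2).

Both cases occur in ordinary designs. For a Gaussian design, selection remains possible whenever $\lim(p+k)/n<1$. For a one-way layout with a fixed group size, it is impossible for every $c>0$.

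Our starting point is Lemma 7 of Yanagihara (2013). That lemma uses only the exchangeability of the rows of $\mathcal E$ to evaluate a fixed number of bilinear forms in the projection $W$ onto the centered errors. Here we must bound $I_n-W$ from below on a subspace whose dimension is proportional to $n$. Known bounds on least singular values under weak moment assumptions use independent entries (Tikhomirov, 2016) or a small-ball condition (Koltchinskii & Mendelson, 2015), and neither is available. We construct instead a coupling with random deletion (Theorem 1). It adapts three known ideas: the pinning argument (Montanari, 2008; Coja-Oghlan *et al.*, 2020), double sampling (Vapnik & Chervonenkis, 1971), and the factorization theorem of Nikishin (1970) and Maurey (1974).

Section 2 gives the notation and assumptions, and Section 3 states four lemmas. Section 4 constructs the coupling. Section 5 derives the conditions for consistency, and Section 6 evaluates them for several designs. Section 7 discusses the results. The lemmas are proved in the Appendix.

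## 2. Notation and Assumptions

Write $[n]=\{1,\dots,n\}$. Let $x_a'$ be the $a$th row of $X$, and let $x_{(i)}$ be its $i$th column. For $j\subseteq\omega$, let $k_j=\#j$, let $X_j$ consist of the columns indexed by $j$, and let $P_j$ be the projection onto their span. Put $k_*=\#j_*$ and $J_n=1_n1_n'/n$. Let $W$ be the projection onto the column space of $U=(I_n-J_n)\mathcal E$. We write $A\succeq B$ if $A-B$ is positive semidefinite.

Up to a term that does not depend on $j$, the criteria considered are
$$\mathrm{IC}_\tau(j)=n\log|\hat\Sigma_j|+nk_j\log\tau,\qquad \hat\Sigma_j=\tfrac1nY'(I_n-J_n-P_j)Y .$$
The AIC, HQC, BIC and CAIC correspond to $\tau=e^{2p/n}$, $(\log n)^{2p/n}$, $n^{p/n}$ and $(en)^{p/n}$, respectively. The KOO rule and the all-subsets rule are
$$\hat j_\tau=\{i:|\hat\Sigma_{\omega\setminus\{i\}}|/|\hat\Sigma_\omega|>\tau\},\qquad \tilde j_\tau=\arg\min_{j\subseteq\omega}\mathrm{IC}_\tau(j).$$

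Next, we describe the design after deletion. For a nonempty set $S\subseteq[n]$ of retained observations, with mean $\bar x_S$, let
$$C_S=\sum_{a\in S}(x_a-\bar x_S)(x_a-\bar x_S)' .$$
Since $\gamma'C_S\gamma=\min_t\sum_{a\in S}(x_a'\gamma-t)^2$, this matrix increases with $S$, and $C_{[n]}=X'X$.

For $C\succeq0$, put $w_i(C)=1/\min\{\gamma'C\gamma:\gamma_i=1\}\in(0,\infty]$. This equals $(C^{-1})_{ii}$ when $C$ is nonsingular. The *variance inflation factor after deletion* is
$$v_i(S)=\|x_{(i)}\|^2w_i(C_S).$$
It is finite exactly when $\theta_i$ is estimable from the observations in $S$. For $i\in F\subseteq\omega$, define $v_i^F(S)$ in the same way, after dropping the variables in $F\setminus\{i\}$.

Let $\nu_\delta(S)$ be the number of eigenvalues of $(X'X)^{-1}C_S$ below $\delta$. Let $S_r$ be a uniformly distributed subset of $[n]$ of size $r$.

We use the following assumptions on the rows $e_1',\dots,e_n'$ of $\mathcal E$.

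**A1.** They are i.i.d. with a density, mean zero and a finite covariance matrix $\Sigma$.

**A2.** $E[(u'e_1)^4]\le\kappa(u'\Sigma u)^2$ for all $u\in\mathbb R^p$.

Under A1, $\Sigma$ is nonsingular, and so is every $\hat\Sigma_j$ almost surely. For $i\in j_*$, define the signal strength and a variance ratio by
$$\Delta_i=\frac{\|x_{(i)}\|^2}{n}\theta_i'\Sigma^{-1}\theta_i,\qquad Z_i=\frac{\|\mathcal E\Sigma^{-1}\theta_i\|^2}{n\,\theta_i'\Sigma^{-1}\theta_i}.$$
For $z>1$, the inequalities of Markov and Chebyshev give
$$P(Z_i>z)\le \frac1z\ \text{ under A1},\qquad P(Z_i>z)\le\frac{\kappa}{n(z-1)^2}\ \text{ under A1 and A2}. \tag{2}$$

For an arbitrary selection rule $\hat j$ and a set $F\subseteq\omega$, let
$$\mathcal R(\hat j,F,\Delta)=\sup P(\hat j\cap F\ne j_*\cap F).$$
The supremum is over all models (1) that satisfy A1 and have $\Delta_i\ge\Delta$ for every $i\in j_*$.

We call $\hat j$ *variable-wise consistent at level* $\Delta=\Delta(n)$ if $\max_i\mathcal R(\hat j,\{i\},\Delta)\to0$. This property suffices for choosing among a bounded number of candidate models, since a bounded number of variables distinguishes them. Recovery of $j_*$ among all subsets corresponds to $F=\omega$.

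## 3. Preliminaries

The four lemmas of this section are proved in Appendices A–D. The first reduces the selection problem to a matrix inequality.

**Lemma 1.** *Suppose that A1 holds. Let $j\supseteq j_*$, $i\in j$ and $\Lambda=|\hat\Sigma_{j\setminus\{i\}}|/|\hat\Sigma_j|$. If $\theta_i=0$, then*
$$\Lambda=w_i(X_j'(I_n-W)X_j)/w_i(X_j'X_j). \tag{3}$$
*Moreover, if $X'(I_n-W)X\succeq\zeta C_S$ with $\zeta>0$, and $v_i(S)\le v<\infty$, then*
$$\Lambda\le v/\zeta\quad(\theta_i=0),\qquad \sqrt{\Lambda-1}\ge\sqrt{\Delta_i/(vZ_i)}-\sqrt{v/\zeta}\quad(\theta_i\ne0).$$

The second lemma concerns a random pairing of the rows of two matrices. Let $Q=X(X'X)^{-1/2}$ have rows $q_a'$. Let $H$ be any $n\times d$ matrix with orthonormal columns and rows $h_b'$. Put
$$f_a=(q_a',0')',\qquad g_b=(0',h_b')'\in\mathbb R^{k+d}.$$

By the Cauchy–Binet formula, some $d$ rows $b_1,\dots,b_d$ of $H$ have squared determinant at least $2^{-n}$. Fix them, and list the other indices in uniformly random order as $b_{d+1},\dots,b_n$. Independently, let $a_1,\dots,a_n$ be a uniformly random ordering of $[n]$. Define
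$$z_l=f_{a_l}-g_{b_l},\qquad A(t,u)=\sum_{l\le t}z_lz_l'+\sum_{t<l\le t+u}f_{a_l}f_{a_l}' . \tag{4}$$
Thus $A(t,u)$ has $t$ paired rows and $u$ unpaired design rows, and $0\preceq A(t,u)\preceq2I$.

**Lemma 2.** *For each $\eta\in(0,1)$ there is $M_1\ge2$ with the following property. Let $n\ge M_1$, $0<\delta\le1/2$ and $E[\nu_\delta(S_r)]\le\eta n/4$. Let $t\ge d$, $u\ge0$ and $d+r\le t+u\le n-2\sqrt n$. Then, with probability at least $1-e^{-\eta^2n/64}$, at most $\eta n$ eigenvalues of $A(t,u)$ are below $\delta^{M_1}$.*

Lemma 2 leaves a subspace of small dimension uncontrolled. On such a subspace, a sample of pairs controls most other pairs, and the exceptional pairs do not depend on the direction.

**Lemma 3.** *For each $\alpha\in(0,1)$ there are $\eta_0\in(0,1)$ and $K\ge1$ with the following property. Let $\mathcal A$ and $\mathcal B$ be finite sets with at least $2s$ elements each. Let $z_{ab}$ $(a\in\mathcal A,\ b\in\mathcal B)$ be vectors in a Euclidean space, and let $\mathcal N$ be a subspace of dimension at most $\eta_0s$.*

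*Draw $a_1,\dots,a_s$ from $\mathcal A$ and, independently, $b_1,\dots,b_s$ from $\mathcal B$, uniformly without replacement. Let $\Omega$ be the product of the two sets of undrawn elements. With probability at least $1-Ke^{-s/K}$, there is $\Gamma\subseteq\Omega$ such that $\#\Gamma\ge(1-\alpha)\#\Omega$ and*
$$\frac1{\#\Omega}\sum_{(a,b)\in\Gamma}(z_{ab}'\psi)^2\le\frac Ks\sum_{l=1}^s(z_{a_lb_l}'\psi)^2\quad\text{for all }\psi\in\mathcal N .$$

The last lemma allows us to replace several intercepts by one.

**Lemma 4.** *Let $L\ge2$ and $N=Ls'$. Let $\mathcal C\subseteq\mathbb R^N$ be a subspace that contains $1_N$ and has dimension at most $N-s'/2$. Partition the coordinates uniformly at random into $L$ groups of size $s'$. There is $K'=K'(L)$ such that, with probability at least $1-K'e^{-s'/K'}$, the centered sum of squares of every $y\in\mathcal C$ is at most $1+64L^2$ times its within-group sum of squares.*

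## 4. Comparison with Random Deletion

In this section, we bound $X'(I_n-W)X$ from below by a multiple of $C_{S_r}$. The rows of $\mathcal E$ need only be exchangeable.

Fix $\varepsilon\in(0,1)$, an integer $1\le r\le n-p-\varepsilon n$, and $\delta\in(0,1/2]$. Suppose that $E[\nu_\delta(S_r)]\le n/M$ for a sufficiently large $M$. All constants below depend only on $\varepsilon$. We may assume that $n$ exceeds any such constant, since otherwise the final probability bound is trivial after enlarging $M$.

**Step 1: the pairing.** Condition on a copy $\mathcal E_0$ of $\mathcal E$. Let $H$ be an orthonormal basis of the column space of $(1_n,\mathcal E_0)$, so that $d\le p+1$. Draw the orderings in (4), and put row $b_l$ of $\mathcal E_0$ in position $a_l$. This is a uniform permutation independent of $\mathcal E_0$, so we may take the resulting matrix as $\mathcal E$. Writing $\psi=(\gamma',\beta')'$, we have
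$$\gamma'Q'(I_n-W)Q\gamma=\min_\beta\sum_{l=1}^n(z_l'\psi)^2. \tag{5}$$

Set
$$s=\lfloor\varepsilon n/8\rfloor,\qquad s'=\lceil(1-\varepsilon/2)s\rceil,\qquad L=\lfloor(n-d)/s\rfloor-1 .$$
Then $s\ge\varepsilon n/16$, $7\le L\le16/\varepsilon$, and
$$(L-1)s'\ge n-d-3s-\varepsilon n/2\ge r. \tag{6}$$
Define blocks of positions $\mathcal I_t=\{d+ts+1,\dots,d+(t+1)s\}$ for $0\le t\le L$. Take $\eta_0$ and $K$ from Lemma 3 with $\alpha=\varepsilon/12$. Take $M_1$ from Lemma 2 with $\eta=\eta_0\varepsilon/32$, and put $\lambda=\delta^{M_1}$.

**Step 2: a backward selection that preserves uniformity.** For $t=L,L-1,\dots,1$, we shall select $s'$ positions in $\mathcal I_t$. The corresponding indices $a_l$ form a list $S^{(t)}$. The selection will depend only on
$$(a_l)_{l\le d+ts},\qquad (b_l)_{l\le d+(t+1)s},\qquad S^{(t+1)},\dots,S^{(L)}. \tag{7}$$

Any such scheme has the following property for $0\le t\le L$.

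> $(\mathrm P_t)$ The list $(a_l)_{l\le d+(t+1)s}$, followed by $S^{(t+1)},\dots,S^{(L)}$, is a uniformly distributed list of distinct indices. It is independent of $(b_l)_{l\le d+(t+1)s}$.

Indeed, $(\mathrm P_L)$ holds by construction. Under $(\mathrm P_t)$, and given (7), the list $(a_l)_{l\in\mathcal I_t}$ is a uniform sample from the unused design indices. The same is then true of the selected sublist, which proves $(\mathrm P_{t-1})$.

Let $D(S)=\sum_{a\in S}(f_a-\bar f_S)(f_a-\bar f_S)'$, and define
$$A_t=\sum_{l\le d+(t+1)s}z_lz_l'+\sum_{t'>t}D(S^{(t')}).$$
For $t\ge1$, let $B_t$ be $A_t$ without the terms in block $\mathcal I_t$. Let $B_t^-$ be $B_t$ without those in block $\mathcal I_{t-1}$. Notice that $A_{t-1}=B_t+D(S^{(t)})$.

**Step 3: the selection in one block.** Let $\mathcal N$ be the span of the eigenvectors of $B_t^-$ with eigenvalues below $\lambda$. By $(\mathrm P_t)$, the matrix $B_t^-$ has the distribution of $A(d+(t-1)s,(L-t)s')$, apart from the centering. The centering is a perturbation of rank at most $L$. By (6), the total number of rows lies between $d+r$ and $n-2s$. Hence Lemma 2 gives
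$$\dim\mathcal N\le\eta n+L\le\eta_0s,$$
except with exponentially small probability.

Condition on the indices that occur in $B_t^-$. By $(\mathrm P_t)$, block $\mathcal I_{t-1}$ is then a sample of the kind considered in Lemma 3, with $z_{ab}=f_a-g_b$. Let $\mathcal A'$ and $\mathcal B'$ be the sets of design and error indices that do not occur in $B_t$. Each has at least $s$ elements. Except with exponentially small probability, Lemma 3 supplies a set $\Gamma\subseteq\Omega=\mathcal A'\times\mathcal B'$. We choose it as a function of the indices in $B_t$.

Write an arbitrary $\psi$ as $\psi_1+\psi_2$, with $\psi_1\in\mathcal N$ and $\psi_2\perp\mathcal N$. Then
$$\|\psi_2\|^2\le\frac{\psi'B_t^-\psi}\lambda,\qquad \sum_{l\in\mathcal I_{t-1}}(z_l'\psi_2)^2\le2\|\psi_2\|^2,\qquad \frac1{\#\Omega}\sum_\Omega(z_{ab}'\psi_2)^2\le\frac2s\|\psi_2\|^2 .$$
Applying Lemma 3 to $\psi_1$, we obtain
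$$\frac1{\#\Omega}\sum_\Gamma(z_{ab}'\psi)^2\le\frac{4K}s\sum_{l\in\mathcal I_{t-1}}(z_l'\psi)^2+\frac{8K+4}s\|\psi_2\|^2\le\frac{12K}{s\lambda}\psi'B_t\psi . \tag{8}$$

Let $T$ be the set of $b\in\mathcal B'$ that have at least $2\#\mathcal A'/3$ partners in $\Gamma$. It contains a fraction at least $1-3\alpha=1-\varepsilon/4$ of $\mathcal B'$. Any $b,\tilde b\in T$ have at least $\#\mathcal A'/3$ common partners. Averaging over these partners gives
$$(g_b'\psi-g_{\tilde b}'\psi)^2\le\frac6{\#\mathcal A'}\Big\{\sum_{a:(a,b)\in\Gamma}(z_{ab}'\psi)^2+\sum_{a:(a,\tilde b)\in\Gamma}(z_{a\tilde b}'\psi)^2\Big\}.$$
Sum over $b,\tilde b\in T$, divide by $2\#T$, and use (8). With $K_1=1152K/\varepsilon$, the result is
$$\sum_{b\in T}\{(g_b-\bar g_T)'\psi\}^2\le\frac6{\#\mathcal A'}\sum_\Gamma(z_{ab}'\psi)^2\le\frac{K_1}\lambda\psi'B_t\psi\quad\text{for all }\psi. \tag{9}$$

Given the indices in $B_t$, the list $(b_l)_{l\in\mathcal I_t}$ is a uniform sample from $\mathcal B'$. By Hoeffding's (1963) inequality, at least $s'$ of its members lie in $T$, except with probability $e^{-\varepsilon^2s/8}$. Select the first $s'$ such positions. If an exceptional event of this step occurs, select the first $s'$ positions of the block instead. In either case, the selection depends only on (7).

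At each selected position, $f_{a_l}-\bar g_T=z_l+(g_{b_l}-\bar g_T)$. Outside the exceptional events, (9) therefore yields
$$D(S^{(t)})\preceq2\sum_{l\in\mathcal I_t}z_lz_l'+\frac{2K_1}\lambda B_t,\qquad\text{and hence}\qquad A_{t-1}\preceq\frac{3K_1}\lambda A_t . \tag{10}$$

**Step 4: combining the blocks.** We have $A_0\succeq\sum_tD(S^{(t)})$ and $A_L\preceq\sum_{l\le n}z_lz_l'$. Moreover, $\psi'D(S)\psi$ does not depend on $\beta$. Iterating (10) and using (5), we get
$$\sum_{t=1}^LC_{S^{(t)}}\preceq(3K_1/\lambda)^L\,X'(I_n-W)X .$$

By $(\mathrm P_0)$, the union $S^+$ of the lists is a uniform subset of size $Ls'$, and its partition into the lists is uniform. Since $C_{S_r}$ has rank at most $r-1$, we have $k-r+1\le E[\nu_\delta(S_r)]\le n/M$. Together with (6), this gives $k+1\le Ls'-s'/2$ for large $M$.

Thus Lemma 4 applies to the column space of $(1_n,X)$ restricted to $S^+$. Except with exponentially small probability, it gives
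$$C_{S^+}\preceq(1+64L^2)\sum_tC_{S^{(t)}} .$$

Finally, let $S_r$ be a uniform subset of $S^+$ of size $r$. It is uniform in $[n]$, and $C_{S_r}\preceq C_{S^+}$. Since $\delta\le1/2$, we have $(1+64L^2)(3K_1/\lambda)^L\le\delta^{-M}$ for large $M$. There are at most $3L+1$ exceptional events. We have proved the following theorem.

**Theorem 1.** *For each $\varepsilon\in(0,1)$ there is $M=M(\varepsilon)\ge1$ with the following property. Suppose that the rows of $\mathcal E$ are exchangeable, $1\le r\le n-p-\varepsilon n$, $0<\delta\le1/2$, and $E[\nu_\delta(S_r)]\le n/M$. Then $\mathcal E$ and $S_r$ can be defined on one probability space so that*
$$P\big(X'(I_n-W)X\succeq\delta^MC_{S_r}\big)\ge1-Me^{-n/M}.$$

No moment, symmetry or anticoncentration condition is required. The comparison is with a case that actually occurs: if $\mathcal E$ has $p$ linearly independent rows at random positions and zeros elsewhere, then $X'(I_n-W)X=C_{S_{n-p}}$.

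## 5. Conditions for Consistency

### 5.1. A sufficient condition

Let $v\ge2$, put $\delta=v^{-2M}$, and let $j=\{i:v_i(S)\le v\}$. Consider the principal submatrix of $C_S$ indexed by $j$. Its determinant is a product of successive Schur complements, and is therefore at least
$$\prod_{i\in j}\frac1{w_i(C_S)}\ge v^{-k_j}\prod_{i\in j}\|x_{(i)}\|^2\ge v^{-k_j}|X_j'X_j| .$$
Its eigenvalues relative to $X_j'X_j$ are at most one. Hence at most $k/(2M)$ of them are below $\delta$. By the Courant–Fischer theorem,
$$\nu_\delta(S)\le k-k_j+k/(2M).$$
Theorem 1 thus applies whenever $\max_iP(v_i(S_r)>v)\le1/(2M)$.

Put $M'=2M^2+2$ and $\zeta=\delta^M$. If $\tau\ge v^{M'}$, then $v/\zeta<\tau$. On the event in Theorem 1, consider a variable $i$ with $v_i(S_r)\le v$ and any model $j\supseteq j_*\cup\{i\}$. Lemma 1 gives two conclusions.

- If $\theta_i=0$, then $\Lambda<\tau$.
- If $\theta_i\ne0$, $Z_i\le z$ and $\Delta_i\ge4\tau^mvz$ for some $m\ge1$, then $\Lambda>\tau^m$.

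Taking $j=\omega$ and $m=1$ shows that the KOO rule classifies $i$ correctly.

For the all-subsets rule, suppose that these conditions hold for every variable, with $m=k_*$. By the first conclusion, adding null variables one at a time to $j_*$ strictly increases $\mathrm{IC}_\tau$. If $j\not\supseteq j_*$, put $j_+=j\cup j_*$ and choose $i\in j_*\setminus j$. The second conclusion gives
$$|\hat\Sigma_j|\ge|\hat\Sigma_{j_+\setminus\{i\}}|>\tau^{k_*}|\hat\Sigma_{j_+}|.$$
Hence $\mathrm{IC}_\tau(j)>\mathrm{IC}_\tau(j_+)\ge\mathrm{IC}_\tau(j_*)$. This proves the next theorem.

**Theorem 2.** *For each $\varepsilon\in(0,1)$ there is $M'=M'(\varepsilon)$ with the following property. Suppose that A1 holds, $1\le r\le n-p-\varepsilon n$, $v\ge2$, $z>1$,*
$$\max_iP(v_i(S_r)>v)\le1/M',\qquad\text{and}\qquad\tau\ge v^{M'}.$$
*If $\Delta_i\ge4\tau vz$ for all $i\in j_*$, then for every $F\subseteq\omega$,*
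$$P(\hat j_\tau\cap F\ne j_*\cap F)\le P\Big(\max_{i\in F}v_i(S_r)>v\Big)+\sum_{i\in F\cap j_*}P(Z_i>z)+M'e^{-n/M'}.$$
*If $\Delta_i\ge4\tau^{k_*}vz$ for all $i\in j_*$, the same bound with $F=\omega$ holds for $P(\tilde j_\tau\ne j_*)$.*

### 5.2. A necessary condition for every rule

We now construct errors for which the first $p-1$ responses act as nuisance covariates and erase observations from the last response.

Let $n-p+\varepsilon n\le r\le n$, and put $\rho=p/n-\varepsilon/2$. Then $\rho\ge p/(2n)$. We may assume that $p\ge2$, since otherwise the bound below is trivial. For $R>0$, $\beta\in[R,2R]^{p-1}$ and $\sigma=1/(2R\sqrt p)$, define
$$e_a=\xi_a\binom{u_a}{\beta'u_a}+\binom{\sigma\tilde u_a}{\epsilon_a}.$$
Here $\xi_a\sim\mathrm{Bernoulli}(\rho)$, $u_a,\tilde u_a\sim N(0,I_{p-1})$ and $\epsilon_a\sim N(0,1)$ are all independent.

This is a mixture of two centered normal distributions with ordered covariance matrices. Every linear form in $e_a$ has conditional variance at most $1/\rho$ times its variance. Hence A1 and A2 hold with $\kappa=3/\rho\le6n/p$. Also,
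$$(\Sigma^{-1})_{pp}\ge1/\mathrm{Var}\{(-\beta',1)e_a\}=1/(1+\sigma^2\|\beta\|^2)\ge1/2 .$$

Fix a nonempty $F\subseteq\omega$ and $\Delta>0$. Let $\mu$ and $\theta_i$ vanish except for their last coordinates, which we call $\vartheta_0$ and $\vartheta_i$. We use the following independent priors.

- For $i\in F$, $\vartheta_i$ is uniform on $\{0,t_i\}$, where $t_i^2=2n\Delta/\|x_{(i)}\|^2$.
- The nuisance vector, consisting of $\vartheta_0$, $(\vartheta_i)_{i\notin F}$ and $\beta$, has coordinates uniform on $[R,2R]$.

For large $R$, every true variable has $\Delta_i\ge\Delta$.

Condition on the matrix $G$ with rows $\xi_au_a'$, whose distribution does not depend on $R$. Put $S=\{a:\xi_a=0\}$. Given $G$, the first $p-1$ columns of $Y$ are independent of the parameters and of the last column. The last column is
$$y=\vartheta_01_n+X\vartheta+G\beta+\epsilon,\qquad\epsilon\sim N(0,I_n).$$

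Suppose that $\#S>n-p$. Then the columns of $G$ almost surely span all vectors supported outside $S$. Suppose also that $v_i^F(S)>2n\Delta$ for some $i\in F$, and take the first such $i$. The squared distance from $t_ix_{(i)}$ to the column space of $(1_n,X_{\omega\setminus F},G)$ is
$$t_i^2\|x_{(i)}\|^2/v_i^F(S)<1.$$

Consequently, changing $\vartheta_i$ from $0$ to $t_i$ amounts to two shifts.

- The nuisance vector is translated by an amount independent of $R$. This changes its distribution by $o(1)$ in total variation as $R\to\infty$.
- The vector $\epsilon$ is translated by a vector of norm less than one. This changes its distribution by at most $(2\pi)^{-1/2}$.

For large $R$, the two conditional distributions of the data are therefore within total variation distance $1/2$. Every rule then misclassifies $i$ with conditional probability at least $1/4$.

By Hoeffding's inequality, $n-p<\#S\le r$ with probability at least $1-2e^{-\varepsilon^2n/2}$. Given its size, $S$ is uniform, and $v_i^F(S)$ decreases as $S$ grows. Letting $R\to\infty$ and using Fatou's lemma, we obtain the following theorem.

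**Theorem 3.** *Let $\varepsilon\in(0,1)$ and $n-p+\varepsilon n\le r\le n$. For every rule $\hat j$, every nonempty $F\subseteq\omega$ and every $\Delta>0$,*
$$\mathcal R(\hat j,F,\Delta)\ge\frac{1-2e^{-\varepsilon^2n/2}}4\,P\Big(\max_{i\in F}v_i^F(S_r)>2n\Delta\Big).$$
*This remains true when the errors are restricted to two-component centered normal mixtures satisfying A2 with $\kappa=6n/p$.*

A bound for recovery of the whole model follows by random isolation, as in Valiant and Vazirani (1986). Draw $l$ uniformly from $\{1,\dots,\lfloor\log_2k\rfloor+1\}$. Include each variable in $F$ independently with probability $2^{-l}$.

Suppose that $C_S\gamma=0$, where $\gamma$ has $m\ge1$ nonzero coordinates. For $l=\lfloor\log_2m\rfloor+1$, the set $F$ contains exactly one of these coordinates with probability
$$m2^{-l}(1-2^{-l})^{m-1}\ge1/(2e).$$
That coordinate $i$ has $v_i^F(S)=\infty$. Averaging Theorem 3 over $F$ gives, for every $\Delta$,
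$$\mathcal R(\hat j,\omega,\Delta)\ge\frac{1-2e^{-\varepsilon^2n/2}}{24\log_2(2k)}\,P(C_{S_r}\text{ is singular}). \tag{11}$$

### 5.3. Thresholds

Consider a sequence of designs with $p/n\to c\in(0,1)$. For $0\le\rho<1$, write $S(\rho)=S_{\lceil(1-\rho)n\rceil}$. With the convention $\sup\emptyset=0$, define
$$\begin{aligned}
c_\infty&=\sup\{\rho:\max_iP(v_i(S(\rho))=\infty)\to0\},\\
c_{\rm poly}&=\sup\{\rho:\max_iP(v_i(S(\rho))>n^A)\to0\text{ for some }A>0\},\\
c_{\rm all}&=\sup\{\rho:P(C_{S(\rho)}\text{ is singular})\to0\},\\
c_{\rm b}&=\sup\{\rho:\max_iv_i(S(\rho))=O_p(1)\}.
\end{aligned}$$
These numbers depend only on the designs.

If $c$ is below one of the first three thresholds, choose $\rho$ between them. Apply Theorem 2 and (2) with $\varepsilon=(\rho-c)/2$ and $z=n^2$. For $c_{\rm poly}$, take $v=n^A$. For $c_\infty$ and $c_{\rm all}$, take $v\ge2$ larger than every finite value of $v_i(S)$.

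If $c$ is above the threshold, again choose $\rho$ between them, and put $\varepsilon=(c-\rho)/2$. Apply Theorem 3 with $F=\{i\}$, or apply (11). This gives the main result.

**Corollary 1.** *Suppose that $p/n\to c\in(0,1)$, and let the errors range over all distributions satisfying A1.*

*(i) If $c<c_\infty$, the KOO rule with a suitable penalty is variable-wise consistent at some finite level $\Delta(n)$. If $c>c_\infty$, no rule is variable-wise consistent at any level.*

*(ii) If $c<c_{\rm poly}$, the KOO rule with a suitable constant multiple of the BIC penalty is variable-wise consistent at some level $n^A$. If $c>c_{\rm poly}$, no rule is variable-wise consistent at any polynomial level.*

*(iii) If $c<c_{\rm all}$, then $\mathcal R(\hat j_\tau,\omega,\Delta)\to0$ for suitable sequences $\tau$ and $\Delta$. If $c>c_{\rm all}$, no rule attains $\mathcal R(\hat j,\omega,\Delta)=o(1/\log n)$ at any level.*

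We turn to specific criteria. If $c<c_{\rm b}$ and $\tau\to\infty$, Theorem 2 can be applied with $v$ and $z$ tending to infinity arbitrarily slowly. Under A2, (2) bounds the sum in that theorem by $\kappa/(z-1)^2$.

Conversely, let $c_{\rm b}<\rho<\rho'<c$. There are $\pi>0$ and $V_n\to\infty$ such that $P(\max_iv_i(S(\rho))>V_n)\ge\pi$ for infinitely many $n$. Take $\Theta=0$ and $e_a=(\xi_a+\sigma)u_a$, with independent $\xi_a\sim\mathrm{Bernoulli}(\rho')$ and $u_a\sim N(0,I_p)$. Put $S=\{a:\xi_a=0\}$. With probability tending to one, $n-p\le\#S\le(1-\rho)n$.

On this event, almost surely every vector supported outside $S$ is a limit, as $\sigma\to0$, of vectors in the column space of $\mathcal E$. Hence
$$\liminf_{\sigma\to0}w_i(X'(I_n-W)X)\ge w_i(C_S).$$
By (3), the lower limit of the $i$th KOO ratio is at least $v_i(S)/v_i([n])$. Taking $\tau=V_n/\{2\max_iv_i([n])\}$ and $\sigma=\sigma_n$ sufficiently small proves part (ii) below.

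**Corollary 2.** *Suppose that $p/n\to c\in(0,1)$.*

*(i) Let $c<c_{\rm b}$, and let A1 and A2 hold with a fixed $\kappa$. Let $\tau\to\infty$, as is the case for the HQC, BIC and CAIC. Then $P(\hat j_\tau=j_*)\to1$ if $\min_{i\in j_*}\Delta_i/\tau\to\infty$. Moreover, $P(\tilde j_\tau=j_*)\to1$ if $\min_{i\in j_*}\Delta_i/\tau^{k_*}\to\infty$.*

*(ii) Let $c>c_{\rm b}$ and $\max_iv_i([n])=O(1)$. Then there are $\tau\to\infty$ and normal scale mixtures of bounded kurtosis such that $P(\hat j_\tau=j_*)\not\to1$ when $j_*=\emptyset$.*

For the KOO version of the HQC, part (i) requires only that $\min_{i\in j_*}\Delta_i/(\log n)^{2p/n}\to\infty$. The number of true variables is unrestricted.

## 6. Examples

In this section, we compute the thresholds for three families of designs. In each family, all four thresholds coincide.

**Example 1 (fixed $k$).** Suppose that $X'X/n\to R_0\succ0$ and $\sum_a\|x_a\|^4=o(n^2)$, as in Yanagihara (2013). Chebyshev's inequality gives $C_{S(\rho)}/n\to(1-\rho)R_0$ in probability. The thresholds therefore equal $1$. This explains why no obstruction from nonnormality appears in that framework.

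**Example 2 (Gaussian covariates).** Before centering, let the first $\lfloor\phi n\rfloor$ rows have independent $N(0,1)$ entries, and let the other rows be zero. Suppose that $k/n\to\alpha_0$, where $0<\alpha_0<\phi\le1$. The set $S(\rho)$ contains $m$ of the nonzero rows, where $m/n\to(1-\rho)\phi$ in probability.

If $m<k$, then almost surely every $v_i(S(\rho))$ is infinite. If $(1-\rho)\phi>\alpha_0$, then $C_{S(\rho)}$ dominates a Wishart matrix $W_k(m-1,I_k)$. The square root of its least eigenvalue is at least $\sqrt{m-1}-\sqrt k-t$, except with probability $e^{-t^2/2}$ (Davidson & Szarek, 2001). Also, $\max_i\|x_{(i)}\|^2\le2n$ except with exponentially small probability. By Fubini's theorem and the Borel–Cantelli lemma, the thresholds equal
$$1-\alpha_0/\phi$$
for almost every sequence of designs.

For $\phi=1$, selection is possible throughout $c+\alpha_0<1$, which is the range that Bai *et al.* (2023) obtained for independent components. The case $\phi<1$ describes covariates that act on a subgroup. There, the interval $1-\alpha_0/\phi<c<1-\alpha_0$ is lost to nonnormality.

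**Example 3 (one-way layout).** Take $k+1$ groups of a fixed size $m\ge2$, and let $X$ consist of the centered indicators of $k$ of them. Then $v_i([n])\le2$. Under normality, Corollary 3.1 of Bai *et al.* (2023) gives a consistent KOO rule whenever $c<1-1/m$ and the signals $\Delta_i$ are bounded away from zero.

However, group $i$ is entirely deleted with probability tending to $\rho^m$, and then $v_i(S(\rho))=\infty$. The thresholds equal $0$. Thus, for every $c>0$, no rule is variable-wise consistent over normal mixtures of bounded kurtosis, at any signal level.

## 7. Conclusion and Discussion

We have determined, apart from the boundary $c=c_\infty$, when variable-wise consistent selection is possible uniformly over all error distributions with a density and a finite covariance matrix. The condition involves only the design, so it can be examined by deleting rows of $X$ before any response is observed. Below the threshold, the normal log-likelihood suffices, given a suitable penalty and sufficiently strong signals. Above it, no other method succeeds.

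The results have three limitations. First, the exponent $M'$ is large and has not been optimized, so Theorem 2 does not decide whether a particular constant penalty, such as that of the AIC, is sufficient. Second, the upper and lower bounds identify the thresholds for finite and for polynomial signals, but not the minimax signal strength. Third, for recovery of the whole model, we have not removed the logarithmic factor in (11). This last gap affects the threshold only for designs with $c_{\rm all}<c_\infty$.

## Appendix

### A. Proof of Lemma 1

Write $P_j-P_{j\setminus\{i\}}=aa'$ with $\|a\|=1$, and put $B=U'(I_n-P_j)U=n\hat\Sigma_j$. Then
$$\Lambda=1+\|B^{-1/2}Y'a\|^2,\qquad Y'a=(a'x_{(i)})\theta_i+U'a .$$

Evaluating the Gram determinant of $(X_j,U)$ in two ways gives
$$|X_j'X_j|\,|U'(I_n-P_j)U|=|U'U|\,|X_j'(I_n-W)X_j|.$$
Divide this identity for $j\setminus\{i\}$ by that for $j$. We obtain
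$$1+\|B^{-1/2}U'a\|^2=\frac{w_i(X_j'(I_n-W)X_j)}{w_i(X_j'X_j)}\le\|x_{(i)}\|^2w_i(X'(I_n-W)X).$$
This proves (3). Under the additional hypotheses, the right side is at most $v/\zeta$.

Now let $\theta_i\ne0$. We have $(a'x_{(i)})^2=1/w_i(X_j'X_j)\ge\|x_{(i)}\|^2/v$. Since $B\preceq\mathcal E'\mathcal E$, the Cauchy–Schwarz inequality gives
$$\theta_i'B^{-1}\theta_i\ge\frac{(\theta_i'\Sigma^{-1}\theta_i)^2}{\|\mathcal E\Sigma^{-1}\theta_i\|^2}=\frac{\theta_i'\Sigma^{-1}\theta_i}{nZ_i}.$$
The triangle inequality completes the proof. ∎

### B. Proof of Lemma 2

Put $\lambda=\delta^{M_1}\le1/4$ and $\ell=\log(1/\lambda)$, and define
$$\Phi(t,u)=E[\log|A(t,u)+\lambda I|].$$
Each row has squared norm at most $2$. Adding one row therefore increases the log determinant by an amount between $0$ and $\log(1+2/\lambda)\le2\ell$.

*Initial value.* Let $u\ge r$. Discard the term $\lambda I$ on the last $d$ coordinates, and take the Schur complement with respect to those coordinates. By the choice of $b_1,\dots,b_d$,
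$$|A(d,u)+\lambda I|\ge2^{-n}\Big|\sum_{d<l\le d+u}q_{a_l}q_{a_l}'+\lambda I_k\Big|.$$
The sum dominates $(X'X)^{-1/2}C_S(X'X)^{-1/2}$ for $S=\{a_{d+1},\dots,a_{d+r}\}$. Therefore
$$\Phi(d,u)\ge-n\log(2/\delta)-\eta n\ell/4. \tag{B.1}$$

*One replacement.* Condition on the indices in $A(t,u)$, and put
$$B=A(t,u)+\lambda I,\qquad\varphi(y)=\log(1+y'B^{-1}y).$$
Draw $f$ and $\tilde f$ without replacement from the $N=n-t-u$ unused design rows. Independently, draw $g$ from the unused rows $g_b$. Define
$$\xi=\max\{\varphi(f)-\varphi(f-g),0\}\in[0,2\ell],$$
and define $\tilde\xi$ likewise with $\tilde f$. By symmetry of the ordering,
$$\Phi(t,u+1)-\Phi(t+1,u)\le E[\xi]. \tag{B.2}$$

Let $\|y\|_*^2=y'(B+ff')^{-1}y$ and $\mathcal D=\varphi(\tilde f)-\log(1+\|\tilde f\|_*^2)\ge0$. Since
$$\mathcal D=\log\frac{|B+ff'|\,|B+\tilde f\tilde f'|}{|B|\,|B+ff'+\tilde f\tilde f'|},$$
this quantity is symmetric in $f$ and $\tilde f$. Its expectation is
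$$E[\mathcal D]=\{\Phi(t,u+1)-\Phi(t,u)\}-\{\Phi(t,u+2)-\Phi(t,u+1)\}. \tag{B.3}$$

Suppose that $\varphi(\tilde f-g)\ge\varphi(f-g)$. As $\|f\|_*\le1$, we have
$$1+\|\tilde f\|_*^2\le1+3\big(1+\|f-g\|_*^2+\|\tilde f-g\|_*^2\big)\le6e^{\varphi(\tilde f-g)}.$$
Hence $\tilde\xi\le\mathcal D+2$. In the opposite case, symmetry gives $\xi\le\mathcal D+2$. Thus $\xi\tilde\xi\le2\ell(\mathcal D+2)$ in both cases.

Given the indices in $A(t,u)$ and $g$, the covariance of $\xi$ and $\tilde\xi$ is at least $-4\ell^2/(N-1)$. Jensen's inequality now yields
$$(E[\xi])^2\le2\ell(E[\mathcal D]+2)+\frac{4\ell^2}{N-1}. \tag{B.4}$$

*Averaging.* Fix $(t,u)$ as in the lemma, and let $w=\lceil\sqrt n\rceil$. For each $m\in\{t+u,\dots,t+u+w-1\}$, sum (B.2) over the points $(t',m-t'-1)$ with $d\le t'<t$. The sum bounds $\Phi(d,m-d)-\Phi(t,m-t)$. At all these points, $N-1\ge\sqrt n$.

For fixed $t'$, the expectations (B.3) telescope in $m$, so their average is at most $2\ell/w$. By (B.4) and the Cauchy–Schwarz inequality, the average of $E[\xi]$ is at most $2\ell(2/\sqrt n+1/\ell)^{1/2}$. Also, $\Phi(t,u)\ge\Phi(t,m-t)-2w\ell$. Together with (B.1), these bounds give
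$$\Phi(t,u)\ge-n\log(2/\delta)-\frac{\eta n\ell}4-2w\ell-2n\ell\Big(\frac2{\sqrt n}+\frac1\ell\Big)^{1/2}.$$

*Counting eigenvalues.* Let $N_\lambda$ be the number of eigenvalues of $A(t,u)$ below $\lambda$. Since $A(t,u)\preceq2I$ and $k+d\le2n$, we have $\Phi(t,u)\le2n\log3-\ell E[N_\lambda]$. Hence
$$\frac{E[N_\lambda]}n\le\frac\eta4+\frac6{M_1}+\frac{2w}n+2\Big(\frac2{\sqrt n}+\frac1{M_1\log2}\Big)^{1/2}\le\frac\eta2$$
for sufficiently large $M_1$.

A transposition in either ordering replaces at most two rank-one terms of $A(t,u)$. By interlacing, it changes $N_\lambda$ by at most $2$. Revealing the two orderings one index at a time thus gives a martingale with at most $2n$ steps and increments bounded by $2$. Azuma's inequality gives $P(N_\lambda>\eta n)\le e^{-\eta^2n/64}$. ∎

### C. Proof of Lemma 3

Put $\beta=\alpha/14$ and $\varphi(\psi)=s^{-1}\sum_l(z_{a_lb_l}'\psi)^2$. Call a pair $(a,b)$ *large* for $\psi$ if $|z_{ab}'\psi|>1$. We first show that the following property holds with the required probability.

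> $(*)$ If $\psi\in\mathcal N$ and $\varphi(\psi)\le\beta/4$, then the fraction of $\Omega$ that is large for $\psi$ is less than $\beta$.

*Double sampling.* Suppose that $(*)$ fails, and fix a violating $\psi$. At most $\beta s/4$ of the sampled pairs are large. Draw $s$ further pairs without replacement from the undrawn elements. The expected number of large pairs among them is at least $\beta s$. That number is therefore at least $\beta s/2$ with probability at least $\beta/2$.

The joint distribution of the two samples is unchanged by independent random swaps of their $l$th pairs. For a fixed pattern of large pairs, the second count exceeds the first by at least $\beta s/4$ with probability at most $e^{-\beta^2s/32}$ over the swaps.

A pattern is determined by $4s$ inequalities of the form $\pm z'\psi>1$. The class of sets $\{z:z'\psi>1\}$, $\psi\in\mathcal N$, has Vapnik–Chervonenkis dimension at most $\dim\mathcal N\le\eta_0s$. By Sauer's (1972) lemma, there are at most $(4e/\eta_0)^{\eta_0s}$ patterns. Hence
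$$P((*)\text{ fails})\le\frac2\beta(4e/\eta_0)^{\eta_0s}e^{-\beta^2s/32}\le\frac2\beta e^{-\beta^2s/64}$$
for sufficiently small $\eta_0$.

*Factorization.* Assume $(*)$, and replace each $z_{ab}$ by its projection onto $\mathcal N$. Suppose first that $\varphi(\psi)=\psi'B\psi$ is positive definite on $\mathcal N$.

Let $G\succeq0$ be an operator on $\mathcal N$ with $\mathrm{tr}(GB)\le1$, and draw $\psi\sim N(0,\beta^2G/4)$. Markov's inequality gives $P(\varphi(\psi)>\beta/4)\le\beta$. By $(*)$, an independent uniform pair from $\Omega$ is large for $\psi$ with probability at most $2\beta$.

On the other hand, put $K_0=4/\beta^2$. A pair with $z_{ab}'Gz_{ab}>K_0$ is large with probability at least $P(|N(0,1)|>1)>0.3$. Such pairs therefore form a fraction at most $7\beta=\alpha/2$ of $\Omega$.

Let $\mathcal U$ be the set of functions $u:\Omega\to[0,1]$ with mean at least $1-\alpha/2$. We have shown that, for each $G$, some $u\in\mathcal U$ satisfies
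$$\frac1{\#\Omega}\sum_\Omega u(a,b)\,z_{ab}'Gz_{ab}\le K_0 .$$
The left side is bilinear in $(u,G)$, and both variables range over compact convex sets. By the minimax theorem, one $u$ works for all $G$.

Put $\Gamma=\{u\ge1/2\}$, so that $\#\Gamma\ge(1-\alpha)\#\Omega$. Taking $G=\psi\psi'/\varphi(\psi)$ proves the assertion with constant $2K_0$.

If $\varphi$ is degenerate, apply this argument to $\varphi(\psi)+\|\psi\|^2/m$, which also satisfies $(*)$. Then let $m\to\infty$ along a subsequence on which $\Gamma$ is constant. ∎

### D. Proof of Lemma 4

We use Theorem 3.1 of Adamczak *et al.* (2016), in the following rescaled form. Let $y$ be a uniform permutation of a fixed vector whose entries lie in an interval of length $b$, and let $\varphi$ be convex and $1$-Lipschitz. Then, for an absolute constant $c_0>0$,
$$P(|\varphi(y)-E[\varphi(y)]|\ge t)\le2e^{-c_0t^2/b^2}.$$

For a unit vector $u\in\mathbb R^L$ with zero sum, let $y_u$ take the value $u_t/\sqrt{s'}$ on group $t$. Then $\|y_u\|=1$ and $E[y_uy_u']=(I_N-J_N)/(N-1)$. Consequently,
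$$E[\mathrm{dist}(y_u,\mathcal C)]\ge E[\mathrm{dist}(y_u,\mathcal C)^2]=\frac{N-\dim\mathcal C}{N-1}\ge\frac1{2L}.$$
The concentration inequality shows that this distance exceeds $1/(4L)$, except with probability $2\exp\{-c_0s'/(64L^2)\}$.

Take a union bound over a $1/(8L)$-net of the vectors $u$, of size at most $(24L)^L$. Since $u\mapsto y_u$ is an isometry, we obtain $\mathrm{dist}(y_u,\mathcal C)\ge1/(8L)$ for all $u$, with the required probability.

Finally, center $y\in\mathcal C$, which keeps it in $\mathcal C$. Write $y=y_B+y_W$ for its decomposition into between-group and within-group parts. Then
$$\|y_B\|\le8L\,\mathrm{dist}(y_B,\mathcal C)\le8L\|y_W\|,$$
and hence $\|y\|^2\le(1+64L^2)\|y_W\|^2$. ∎
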